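# On the Number of Points Needed in the Norm Condition for Variational Inequality Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dafermos' general iterative scheme for variational inequalities converges globally if a certain operator norm, evaluated at six arbitrary feasible points, stays below one. The same condition at a single point gives local convergence. In this paper, we ask how many points global convergence needs, and we show that the answer is three.

For solvable problems and smooth schemes whose subproblems have symmetric, bounded and uniformly positive definite Jacobians, one three-point inequality suffices. In strict form it gives geometric convergence. In non-strict form it gives convergence of the sequence of averages to a solution (weak convergence in a Hilbert space), although the algorithm map need not be nonexpansive in any norm. Conversely, we construct a real analytic scheme on a triangle that satisfies the strict condition whenever the six arguments take at most two values. From an open set of starting points, its iterates cycle and their averages converge to a point that is not a solution. We apply the positive results to the diagonalization algorithm for transportation networks.

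## 1 Introduction

We study the variational inequality problem

$$VI(f,K):\quad \text{find } p\in K \text{ such that } \langle f(p),w-p\rangle\ge 0\quad \forall w\in K. \tag{1}$$

Here $K$ is a closed, convex subset of a real Hilbert space $H$, for instance $R^n$. We write $X^*$ for the solution set.

The projection, linearization and relaxation algorithms for (1) are instances of a scheme due to Dafermos [7]. It uses a function $g:K\times K\to H$ with $g(x,x)=f(x)$.

**The General Iterative Scheme**

STEP 0: Pick $x_0\in K$.

STEP $k$: Find $x_k\in K$ with

$$\langle g(x_k,x_{k-1}),w-x_k\rangle\ge0\quad\forall w\in K. \tag{2}$$

We write $x_k=T(x_{k-1})$, and we call $S_k=(x_1+\dots+x_k)/k$ the sequence of averages.

Let $g_x$ and $g_y$ be the partial derivatives of $g$. The classical convergence theory rests on the quantity

$$\|g_x(z_1,z_2)^{-1/2}\,g_y(z_3,z_4)\,g_x(z_5,z_6)^{-1/2}\|. \tag{3}$$

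Let $\lambda_j$ be the supremum of (3) over all $z_1,\dots,z_6\in K$ that take at most $j$ distinct values. Thus $\lambda_1\le\lambda_2\le\dots\le\lambda_6$.

For compact $K\subseteq R^n$, Dafermos [7] proved global convergence when $\lambda_6<1$. Pang and Chan [15] obtained local convergence from a strict one-point condition. Magnanti and Perakis [12] related the condition $\lambda_1\le1$ to *f-monotonicity*, now usually called cocoercivity:

$$\langle f(x)-f(y),x-y\rangle\ge a\|f(x)-f(y)\|^2\quad\text{for some }a>0.$$

They noted that Dafermos' condition is harder to check because of its six points. They also proved that the averages converge to a solution if $\sup\|g_y\|$ does not exceed the smallest eigenvalue of $g_x$ on $K\times K$ [12, Theorem 5]. This hypothesis implies $\lambda_6\le1$ and makes $T$ nonexpansive in the Euclidean norm, so that Baillon's ergodic theorem [1] applies. They closed by asking for convergence of the averages in more general schemes.

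Later work includes further averaging methods for nonexpansive schemes [13], and cocoercive methods analyzed through a Bregman distance or through metrics of controlled variation [5], [6], [18]. Bruck [4] and Reich [16] extended Baillon's theorem to uniformly convex spaces with a Fréchet differentiable norm. We know of no earlier result on the averages of the general scheme even under $\lambda_6\le1$.

Our goal is to find the least $j$ for which $\lambda_j<1$ guarantees global convergence. We show that it is three, and that only one arrangement of three points has to be checked:

$$\lambda=\sup_{x,y,z\in K}\|g_x(x,y)^{-1/2}\,g_y(x,y)\,g_x(y,z)^{-1/2}\|\le\lambda_3. \tag{4}$$

Under the solvability and regularity assumptions of Section 2, we prove the following.

1. If $\lambda<1$, the iterates converge geometrically from every starting point.
2. If $\lambda\le1$, the averages converge weakly to a solution, with an $O(1/k)$ gap bound. In $R^n$ the iterates are asymptotic to an orbit of the scheme linearized at a solution.
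3. Already in the plane, $\lambda_2<1$ does not guarantee that either the iterates or their averages approach a solution.

The first result contains Dafermos' theorem, and the second contains Theorem 5 of [12]. Baillon's theorem is not available for the second, since $T$ can be expansive in every norm. We use a rigidity lemma in its place: the varying metric $g_x$ must be constant, in the mean, along any oscillation that persists.

Several ingredients are borrowed. Measuring displacements in a metric that moves with the trajectory is the idea of contraction analysis [10]. The telescoping bound on the gap of the averages is standard [3], [14], as is the use of invariant means in nonlinear ergodic theory [17].

The plan of the paper is as follows. Section 2 relates (4) to f-monotonicity. Section 3 proves the convergence results, and Section 4 gives the counterexample. Section 5 treats transportation networks, and Section 6 lists open questions. We end this introduction with three known facts.

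**Fact 1** (see [9]). A variational inequality with a strongly monotone, Lipschitz function on a nonempty closed convex set has a unique solution. If $f$ is monotone and continuous, then $p\in K$ solves (1) if and only if $\langle f(w),p-w\rangle\le0$ for all $w\in K$ (Minty's lemma).

**Fact 2** (Lorentz [11]). A *Banach limit* LIM is a positive, shift invariant linear functional on bounded real sequences that extends the ordinary limit. If every Banach limit assigns the value $c$ to $(c_k)$, then $(c_{k+1}+\dots+c_{k+n})/n\to c$ as $n\to\infty$, uniformly in $k$.

**Fact 3** (Katznelson and Tzafriri [8]). Let $J$ be a linear operator with $\sup_n\|J^n\|<\infty$. If its complex spectrum meets the unit circle at most in the point 1, then $\|J^{n+1}-J^n\|\to0$.

## 2 On the three-point norm condition

### 2.1 Assumptions

The following assumptions hold throughout Sections 2 and 3.

**ASSUMPTIONS**

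A1. The set $K$ is closed and convex, and $X^*\ne\emptyset$.

A2. The function $g$ is Fréchet differentiable near $K\times K$. Its derivatives are uniformly continuous, in operator norm, on bounded subsets of $K\times K$.

A3. The operator $g_x(x,y)$ is symmetric, and $\mu I\preceq g_x(x,y)\preceq LI$ on $K\times K$ for constants $0<\mu\le L$.

For compact $K\subseteq R^n$, all three hold as soon as $g$ is continuously differentiable and $g_x$ is symmetric and positive definite. This is the setting of [7] and [12].

By Fact 1, the map $T$ is well defined. By (2), its fixed points are exactly the points of $X^*$.

We use the local norms $\|u\|_{x,y}^2=\langle g_x(x,y)u,u\rangle$. Definition (4) says that, for all $x,y,z\in K$ and $v\in H$,

$$\|g_x(x,y)^{-1/2}g_y(x,y)v\|\le\lambda\|v\|_{y,z}. \tag{5}$$

If $\lambda\le1$, it follows that $\|g_y\|\le L$ and that

$$-2\langle g_y(x,y)v,u\rangle\le\|u\|_{x,y}^2+\|v\|_{y,z}^2. \tag{6}$$

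### 2.2 The three-point condition implies f-monotonicity along sequences

**LEMMA 1:**

Suppose $\lambda\le1$. Let $x,y,z\in K$, $G=g_x(x,y)$ and $B=g_y(x,y)$. Then, for all $u,v\in H$,

$$2\langle Gu+Bv,u\rangle\ge\|u\|_{x,y}^2-\lambda^2\|v\|_{y,z}^2+\frac1L\|Gu+Bv\|^2.$$

**Proof:**

Expanding the last square verifies the identity

$$2\langle Gu+Bv,u\rangle=\langle Gu,u\rangle-\|G^{-1/2}Bv\|^2+\|G^{-1/2}(Gu+Bv)\|^2.$$

Apply (5) to the second term and A3 to the third. Q.E.D.

Let $\xi=(\xi_k)_{k\ge0}$ and $\zeta=(\zeta_k)_{k\ge0}$ be arbitrary sequences in $K$. We extend a sequence to negative indices by its term of index 0, and we identify a point of $K$ with a constant sequence. For $t\in[0,1]$ let $\xi^t=\zeta+t(\xi-\zeta)$. Define

$$\Gamma_k(\xi)=g(\xi_k,\xi_{k-1}),$$

$$V_k(\xi,\zeta)=\int_0^1\|\xi_k-\zeta_k\|^2_{\xi_k^t,\,\xi_{k-1}^t}\,dt,\qquad R_k(\xi,\zeta)=\int_0^1\Big\|\frac{d}{dt}\Gamma_k(\xi^t)\Big\|^2dt.$$

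By A3 and Cauchy's inequality,

$$\mu\|\xi_k-\zeta_k\|^2\le V_k\le L\|\xi_k-\zeta_k\|^2,\qquad \|\Gamma_k(\xi^t)-\Gamma_k(\zeta)\|^2\le R_k\quad\forall t\in[0,1]. \tag{7}$$

**LEMMA 2:**

Suppose $\lambda\le1$. For any two sequences in $K$ and any $k\ge1$,

$$2\langle\Gamma_k(\xi)-\Gamma_k(\zeta),\xi_k-\zeta_k\rangle\ge V_k-\lambda^2V_{k-1}+\frac1LR_k. \tag{8}$$

**Proof:**

Apply Lemma 1 with

$$(x,y,z)=(\xi_k^t,\xi_{k-1}^t,\xi_{k-2}^t),\qquad u=\xi_k-\zeta_k,\qquad v=\xi_{k-1}-\zeta_{k-1}.$$

Then $Gu+Bv=\frac{d}{dt}\Gamma_k(\xi^t)$, and integration over $t$ gives (8). Q.E.D.

**Proposition 1:**

If $\lambda\le1$, then $f$ is f-monotone with $a=1/(2L)$, and $f$ takes a single value $f^*$ on $X^*$.

**Proof:**

For constant sequences $V_k=V_{k-1}$, so (7) and (8) give the first claim. Any two solutions satisfy $\langle f(p)-f(q),p-q\rangle\le0$, and hence $f(p)=f(q)$. Q.E.D.

**Remark:**

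Consider the scheme on $K^3$ with the function

$$\hat g\big((x^1,x^2,x^3),(y^1,y^2,y^3)\big)=\big(g(x^1,y^2),\,g(x^2,y^3),\,g(x^3,y^1)\big).$$

Its one-point operator (3) has a single nonzero block in each row and column, and these blocks are the operators in (4). So $\lambda$ is the constant $\lambda_1$ of $\hat g$. In this sense, Lemma 2 is the link found in [12] between the one-point condition and f-monotonicity, applied to whole trajectories.

## 3 On the convergence of the scheme under the three-point condition

In this section $\mathbf x=(x_k)$ denotes a sequence generated by (2).

### 3.1 Convergence under the strict condition

**LEMMA 3:**

Suppose $\lambda\le1$. For all $w\in K$ and $k\ge1$,

$$2\langle f(w),x_k-w\rangle+\frac1LR_k(\mathbf x,w)\le\lambda^2V_{k-1}(\mathbf x,w)-V_k(\mathbf x,w). \tag{9}$$

Moreover, for all $x,x'\in K$,

$$\|T^kx-T^kx'\|\le\sqrt{L/\mu}\;\lambda^k\|x-x'\|. \tag{10}$$

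**Proof:**

By (2), $\langle\Gamma_k(\mathbf x),x_k-w\rangle\le0$. Since $\Gamma_k(w)=f(w)$, inequality (8) with $\zeta=w$ gives (9).

Now let $\xi$ and $\zeta$ be the orbits of $x$ and $x'$. Adding their two inequalities (2) shows that the left side of (8) is nonpositive. Hence $V_k\le\lambda^{2k}V_0$, and (7) gives (10). Q.E.D.

**THEOREM 1:**

Assume A1–A3 and $\lambda<1$. Then (1) has a unique solution $p$, and for every $x_0\in K$,

$$\|x_k-p\|\le\sqrt{L/\mu}\;\lambda^k\|x_0-p\|.$$

**Proof:**

Solutions are fixed points of $T$, so both claims follow from (10). Q.E.D.

### 3.2 On the convergence of the sequence of averages

For the rest of Section 3 we assume $\lambda\le1$. Inequalities (8) and (9) then remain valid with $\lambda$ replaced by 1. By (10) and A1, the sequence $\mathbf x$ is bounded.

If $p\in X^*$, the first term of (9) with $w=p$ is nonnegative. Therefore

$$v(p)=\lim_{k\to\infty}V_k(\mathbf x,p)\ \text{ exists, and }\ \sum_kR_k(\mathbf x,p)<\infty. \tag{11}$$

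The quantity $V_k(\mathbf x,p)$ measures $x_k-p$ in a metric that depends on both $k$ and $p$. The next three lemmas show that, in the mean, one fixed metric can replace all of these.

Fix a Banach limit LIM. Let $Z$ be the set of bounded sequences $\xi$ in $K$ with

$$\mathrm{LIM}\,\|\Gamma_k(\xi)-f^*\|^2=0.$$

**LEMMA 4:**

The set $Z$ is convex. It contains $\mathbf x$ and every point of $X^*$.

**Proof:**

Solutions belong to $Z$ by Proposition 1. By (7) and (11), $\|\Gamma_k(\mathbf x)-f^*\|^2\le R_k(\mathbf x,p)\to0$, so $\mathbf x\in Z$.

Let $\xi,\zeta\in Z$, and apply LIM to (8) with $\lambda$ replaced by 1. The left side gives zero, by Cauchy's inequality. The difference $V_k-V_{k-1}$ gives zero, by shift invariance. Hence $\mathrm{LIM}\,R_k(\xi,\zeta)=0$. By (7),

$$\|\Gamma_k(\xi^t)-f^*\|^2\le2R_k(\xi,\zeta)+2\|\Gamma_k(\zeta)-f^*\|^2,$$

and so $\xi^t\in Z$ for every $t\in[0,1]$. Q.E.D.

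**LEMMA 5 (rigidity):**

Let $\Omega\subseteq R^d$ be open and convex. Let $\gamma:\Omega\times\Omega\to R^d$ be continuously differentiable, with partial Jacobians $\gamma_1$ and $\gamma_2$. Suppose that $\gamma(a,a)=0$, that $\gamma_1$ is symmetric, and that

$$-2e^t\gamma_2(a,b)e\le e^t\gamma_1(a,b)e+e^t\gamma_1(b,c)e\quad\forall a,b,c\in\Omega,\ e\in R^d. \tag{12}$$

Then $M(a)=\gamma_1(a,a)$ does not depend on $a$.

**Proof:**

Differentiating $\gamma(a,a)=0$ gives $\gamma_2(a,a)=-M(a)$. So (12) with $a=b$ yields

$$\gamma_1(b,c)\succeq M(b)\quad\forall b,c\in\Omega. \tag{13}$$

Fix $b\in\Omega$ and $e\in R^d$. On the interval $I=\{t:b+te\in\Omega\}$, let

$$\varphi(s,t)=e^t\gamma(b+se,b+te),\qquad\alpha(t)=e^tM(b+te)e,$$

and let $A$ be a primitive of $\alpha$. From (13), and from (12) with its last two points equal, we obtain

$$\varphi(t,t)=0,\qquad\varphi_s(s,t)\ge\alpha(s),\qquad\varphi_s(s,t)+2\varphi_t(s,t)\ge-\alpha(t).$$

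Let $h>0$ and $s\pm h\in I$. Join the point $(s,s-h)$ to the diagonal in the direction $(1,0)$, which meets it at $(s-h,s-h)$, and in the direction $(1,2)$, which meets it at $(s+h,s+h)$. Integrating the two inequalities along these segments gives

$$A(s)-A(s-h)\le\varphi(s,s-h)\le\tfrac12\big[A(s+h)-A(s-h)\big].$$

The same directions join $(s,s+h)$ to $(s+h,s+h)$ and to $(s-h,s-h)$, and give

$$A(s+h)-A(s)\le-\varphi(s,s+h)\le\tfrac12\big[A(s+h)-A(s-h)\big].$$

The two lower bounds have the same sum as the two upper bounds. Therefore all four inequalities are equalities. It follows that $A$ is affine, that $\alpha$ is constant, and that $\varphi(s,s-h)=h\,\alpha(0)$. Taking $s=h$, we find

$$e^t\gamma(b+he,b)=h\,e^tM(b)e\quad\text{whenever }b+2he\in\Omega. \tag{14}$$

Since $\gamma_1$ is symmetric, $\gamma(\cdot,b)$ is the gradient of a function $F$ with $F(b)=0$. Integrating (14) along rays from $b$ shows that

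$$F(a)=\tfrac12(a-b)^tM(b)(a-b)$$

on the open set $\{a:2a-b\in\Omega\}$. On this set $\gamma_1(a,b)=M(b)$, and so $M(b)\succeq M(a)$ by (13).

If $a$ is close enough to $b$, then also $2b-a\in\Omega$, and we may exchange the two points. Thus $M$ is locally constant, and hence constant. Q.E.D.

**LEMMA 6:**

For all $p,q\in X^*$,

$$v(p)=\mathrm{LIM}\,\|x_k-p\|_{q,q}^2.$$

**Proof:**

Let $\Delta\subseteq R^2$ be the closed triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. Define linear maps $U_k:R^2\to H$ and sequences $\xi(a)$ by

$$U_ka=a_1(x_k-p)+a_2(q-p),\qquad\xi_k(a)=p+U_ka.$$

For $a\in\Delta$, the sequence $\xi(a)$ is a convex combination of $p$, $\mathbf x$ and $q$. It belongs to $Z$ by Lemma 4. For $a,b\in\Delta$ define, componentwise,

$$\gamma(a,b)=\mathrm{LIM}\;U_k^*\big[g(\xi_k(a),\xi_{k-1}(b))-f^*\big].$$

Since $\xi(a)\in Z$, we have $\gamma(a,a)=0$.

The functions under LIM and their first derivatives are uniformly bounded, and by A2 they are equicontinuous. Hence LIM commutes with differentiation in $a$ and $b$, and with integration of the derivatives along segments. So $\gamma$ has the following partial Jacobians, which are continuous on $\Delta\times\Delta$:

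$$\gamma_1(a,b)=\mathrm{LIM}\;U_k^*\,g_x(\xi_k(a),\xi_{k-1}(b))\,U_k,$$

$$\gamma_2(a,b)=\mathrm{LIM}\;U_k^*\,g_y(\xi_k(a),\xi_{k-1}(b))\,U_{k-1}.$$

The first is symmetric. Now use (6) with

$$(x,y,z)=(\xi_k(a),\xi_{k-1}(b),\xi_{k-2}(c)),\qquad u=U_ke,\qquad v=U_{k-1}e.$$

Applying LIM, and shifting the index in the last term, gives (12). By Lemma 5 and continuity, $M(a)=\gamma_1(a,a)$ is constant on $\Delta$. Its upper left entry therefore satisfies

$$v(p)=\mathrm{LIM}\,V_k(\mathbf x,p)=\int_0^1M_{11}(t,0)\,dt=M_{11}(0,1)=\mathrm{LIM}\,\|x_k-p\|^2_{q,q}.$$

Q.E.D.

**THEOREM 2:**

Assume A1–A3 and $\lambda\le1$. For every $x_0\in K$, the sequence of averages $S_k$ converges weakly to a solution $\bar x$ of (1), and

$$\langle f(w),S_k-w\rangle\le\frac{L\|x_0-w\|^2}{2k}\quad\forall w\in K. \tag{15}$$

The limit $\bar x$ is the unique minimizer of $v$ on $X^*$. Moreover, the shifted averages $(x_{k+1}+\dots+x_{k+n})/n$ converge weakly to $\bar x$ as $n\to\infty$, uniformly in $k$.

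**Proof:**

Summing (9) and using (7) gives (15).

Given a Banach limit, define $\bar x\in H$ by

$$\langle\bar x,h\rangle=\mathrm{LIM}\,\langle x_k,h\rangle\quad\forall h\in H.$$

This point lies in every closed half-space that contains $K$, so $\bar x\in K$. Applying LIM to (9) gives $\langle f(w),\bar x-w\rangle\le0$ for all $w\in K$. By Proposition 1 and Fact 1, $\bar x\in X^*$.

Fix $q\in X^*$, and expand the square in Lemma 6 around $\bar x$. The cross term vanishes by the definition of $\bar x$, so

$$v(p)=v(\bar x)+\|p-\bar x\|_{q,q}^2\quad\forall p\in X^*.$$

Thus $\bar x$ is the unique minimizer of $v$ on $X^*$. But $v$ was defined in (11) by an ordinary limit. Therefore $\bar x$ is the same for all Banach limits. Fact 2, applied to each sequence $\langle x_k,h\rangle$, completes the proof. Q.E.D.

**Remarks:**

1. The threshold 1 cannot be raised. For $c>1$, let $g(x,y)=x+cy$ on $K=[-1,c]$, so that $\lambda=\lambda_6=c$. From $x_0=-1$ the iterates alternate between $c$ and $-1$. Their averages tend to $(c-1)/2$, while the only solution is 0.
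2. If $g_x$ does not depend on $y$, as in projection and Bregman schemes, then $z$ drops out of (4). Two points are enough for these special schemes.
3. In $R^n$ the convergence is ordinary convergence. In infinite dimensions, strong convergence can fail already in Baillon's setting, even for firmly nonexpansive maps [2].

### 3.3 Behavior of the sequence itself

For $p\in X^*$, let

$$J=-g_x(p,p)^{-1}g_y(p,p)$$

be the iteration operator of the scheme linearized at $p$, with the constraints ignored. By (5), $J$ is nonexpansive in the norm $\|\cdot\|_{p,p}$. Although $J$ is a local object, it describes the limiting behavior from every starting point.

**THEOREM 3:**

Assume A1–A3 and $\lambda\le1$. Let $p$ be any solution and $x_0$ any point of $K$.

1. We have $\|x_k-p-J(x_{k-1}-p)\|\to0$.
2. If the spectral radius of $J$ is less than 1, then $x_k\to p$ in norm. If the spectrum of $J$ meets the unit circle at most in the point 1, then $x_k$ converges weakly to a solution.
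3. If $H=R^n$, there is a vector $u$ with $\|x_k-p-J^ku\|\to0$.

**Proof:**

1. Let $\mathbf x^t=p+t(\mathbf x-p)$. The functions $t\mapsto\frac{d}{dt}\Gamma_k(\mathbf x^t)$ are equicontinuous on $[0,1]$ by A2. Their $L^2$ norms tend to zero by (11), so they tend to zero uniformly. Their value at $t=0$ is

$$g_x(p,p)\big[x_k-p-J(x_{k-1}-p)\big],$$

and the claim follows from A3.

2. Let $C=\sup_k\|x_k-p\|$. By part 1, $x_{k+n}-p-J^n(x_k-p)\to0$ as $k\to\infty$, for each fixed $n$. Hence, for every $n$,

$$\limsup_k\|x_k-p\|\le C\|J^n\|,\qquad\limsup_k\|x_{k+1}-x_k\|\le C\|J^{n+1}-J^n\|.$$

The first bound proves the first claim. Under the second hypothesis, Fact 3 gives $x_{k+1}-x_k\to0$. Then $x_k-(x_{k+1}+\dots+x_{k+n})/n\to0$ for each $n$. The uniformity in Theorem 2 now shows that $x_k$ converges weakly to $\bar x$.

3. Let $\Lambda$ be the compact set of accumulation points of $\mathbf x$. Since $T$ is continuous and $\mathbf x$ is bounded, $T(\Lambda)=\Lambda$. By part 1, $Tz=p+J(z-p)$ for $z\in\Lambda$.

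Take a subsequence $x_{k_j}\to z$, and choose $z_j\in\Lambda$ with $T^{k_j}z_j=z$. After passing to a further subsequence, $z_j\to z_\infty\in\Lambda$. For $k\ge k_j$, inequality (10) gives

$$\|x_k-T^kz_\infty\|\le\sqrt{L/\mu}\,\big(\|x_{k_j}-z\|+\|z_j-z_\infty\|\big).$$

The right side tends to zero as $j\to\infty$. Since $T^kz_\infty=p+J^k(z_\infty-p)$, we may take $u=z_\infty-p$. Q.E.D.

In particular, when $\lambda\le1$, the strict one-point condition at a single solution already gives global convergence of the iterates.

## 4 On the failure of the two-point condition

In this section we construct a scheme that has $\lambda_2<1$ and cycles. Its Jacobians are unchanged when $x$ and $y$ are exchanged, and a narrow perturbation makes their values on the diagonal $x=y$ harmless.

Identify $R^2$ with the complex plane, so that $\langle u,v\rangle=\mathrm{Re}(\bar uv)$. Let $\omega=e^{2\pi i/3}$, and let $K$ be the triangle with vertices $1,\omega,\bar\omega$. With $\nu=e^{-7\pi i/12}$ and $\delta>0$, define the convex functions

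$$\Phi(s)=\sum_{j=0}^2\exp\big(4\langle\omega^j\nu,s\rangle\big),\qquad\Psi(s)=\frac\delta2\sqrt{\delta^2+|s|^2}.$$

Both are invariant under multiplication by $\omega$. Let $d=\nabla\Phi(1+\bar\omega)$. Since $1+\bar\omega=e^{-\pi i/3}$,

$$\tfrac14\mathrm{Re}\,d=e^{4\cos45^\circ}\cos105^\circ+e^{4\cos75^\circ}\cos15^\circ+e^{4\cos195^\circ}\cos135^\circ.$$

The three terms are less than $-4.3$, $2.8$ and $0$, respectively. So $\mathrm{Re}\,d<-6$.

For $\varepsilon>0$, put $\rho=1+\varepsilon(d+1)$ and define

$$g(x,y)=x-\rho\,\omega y+\varepsilon\nabla\Phi(x+y)+\nabla\Psi(x-y)+\delta. \tag{16}$$

Write $P=\varepsilon\nabla^2\Phi$ and $Q=\nabla^2\Psi$. Both are positive semidefinite, and

$$g_x(x,y)=I+P(x+y)+Q(x-y),\qquad g_y(x,y)=-\rho\omega+P(x+y)-Q(x-y).$$

Here $\rho\omega$ acts by complex multiplication. The function $Q$ is even, and

$$Q(0)=\tfrac12I,\qquad Q(s)\preceq\frac{\delta}{2\sqrt{\delta^2+|s|^2}}\,I,\qquad|\nabla\Psi|\le\frac\delta2. \tag{17}$$

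We choose the parameters in the following order.

(a) Choose $\varepsilon$ so small that $|\rho|<1$, that $|\rho\omega+\frac12|\le0.9$, and that $\|P\|\le0.05$ on $K+K$. This is possible because $\mathrm{Re}(d+1)<0$ and $|\omega+\frac12|=\sqrt3/2$. Put $\eta=(1-|\rho|)/2$.

(b) Choose $r>0$ so that $\|P(s)-P(s')\|\le\eta$ whenever $s,s'\in K+K$ and $|s-s'|\le r$.

(c) Let $\delta=\min(r,\varepsilon)/2$.

**LEMMA 7:**

The scheme (16) satisfies $\lambda_2\le\max(0.95,\,1-\eta/2)<1$.

**Proof:**

Fix $x,y\in K$, and take all six arguments of (3) from $\{x,y\}$. Each of the two outer matrices is then one of

$$g_x(x,y)=g_x(y,x),\qquad g_x(x,x)=\tfrac32I+P(2x),\qquad g_x(y,y)=\tfrac32I+P(2y). \tag{18}$$

All of these lie between $I$ and $2I$.

Suppose first that the middle factor is $g_y(x,x)=-(\rho\omega+\frac12)+P(2x)$, or $g_y(y,y)$. By (a), its norm is at most $0.95$, and so is (3).

Otherwise the middle factor is $B=g_y(x,y)=g_y(y,x)$. Let

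$$C=|\rho|I+P(x+y)+Q(x-y).$$

Applying Cauchy's inequality to each of the three terms of $B$, and then to their sum, gives

$$|\langle Bv,u\rangle|\le\langle Cu,u\rangle^{1/2}\langle Cv,v\rangle^{1/2}.$$

We claim that $C\preceq G-\eta I$ for every matrix $G$ in (18). Since $G\preceq2I$, this implies $C\preceq(1-\eta/2)G$, and so (3) is at most $1-\eta/2$.

For $G=g_x(x,y)$ we have $G-C=2\eta I$. For $G=g_x(x,x)$ the claim reads

$$P(x+y)+Q(x-y)\preceq P(2x)+(\tfrac12+\eta)I.$$

If $|x-y|\le r$, this follows from (b) and $Q\preceq\frac12I$. If $|x-y|>r$, then (17) and (c) give $Q(x-y)\preceq\frac14I$, so the left side is at most $0.3\,I$. The case $G=g_x(y,y)$ is the same. Q.E.D.

**LEMMA 8:**

For each vertex $v$ of $K$, we have $T(y)=\omega v$ for all $y\in K$ close enough to $v$.

**Proof:**

By the definition of $\rho$, the first three terms of (16) at $(x,y)=(1,\bar\omega)$ sum to $1-\rho+\varepsilon d=-\varepsilon$. Let $x=\omega v$. By rotational symmetry and (17),

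$$g(x,v)=-\varepsilon x+e,\qquad|e|\le\tfrac32\delta\le\tfrac34\varepsilon.$$

For either vertex $w\ne x$, we have $\langle x,w-x\rangle=-\frac32$ and $|w-x|=\sqrt3$. Therefore

$$\langle g(x,v),w-x\rangle\ge\Big(\frac32-\frac{3\sqrt3}4\Big)\varepsilon>0.$$

These strict inequalities persist when $v$ is replaced by a nearby point $y$. Hence $x$ solves the subproblem (2) for $y$. Q.E.D.

**THEOREM 4:**

There is a real analytic scheme on a triangle in $R^2$ with the following properties.

1. It satisfies A1–A3 and $\lambda_2<1$, and its problem function $f$ is strongly monotone.
2. From a nonempty open set of starting points, the iterates enter a cycle of length three, and the sequence of averages converges to a point that does not solve (1).

**Proof:**

Take the scheme (16). Assumptions A1–A3 hold because $K$ is compact and $g_x\succeq I$ is symmetric. Lemma 7 gives $\lambda_2<1$. The symmetric part of $\nabla f(x)=I-\rho\omega+2P(2x)$ is at least $(1-|\rho|)I$, so $f$ is strongly monotone.

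By Lemma 8, iterates that start near a vertex run through the three vertices cyclically. Their averages tend to $(1+\omega+\bar\omega)/3=0$. This is an interior point of $K$. Since $\nabla\Phi(0)=\nabla\Psi(0)=0$, we have $f(0)=\delta\ne0$, so it is not a solution. Q.E.D.

This one scheme passes all two-point tests at once. In particular, no two of the three points in (4) can be identified.

## 5 Applications in transportation networks

Consider a network with fixed demands. Its feasible link flows $x=(x^1,\dots,x^n)$ form a polytope $K$, and the user equilibria are the solutions of (1) with $f$ the link cost function. Suppose that

$$f_i(x)=\phi_i(x^i)+\sum_{j\ne i}\psi_{ij}(x^j),$$

where all functions are continuously differentiable and $\phi_i'\ge\mu_i>0$ at feasible flows. The relaxation, or diagonalization, algorithm uses

$$g_i(x,y)=\phi_i(x^i)+\sum_{j\ne i}\psi_{ij}(y^j).$$

**Proposition 2:**

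Let $W$ be a nonnegative matrix such that, at all feasible flows $t$ on link $j$,

$$|\psi_{ij}'(t)|\le W_{ij}\sqrt{\mu_i\,\phi_j'(t)}\quad\forall i\ne j.$$

If $\|W\|\le1$, the averages of the diagonalization algorithm converge to an equilibrium. If $\|W\|<1$, its iterates converge geometrically.

**Proof:**

The matrix in (4) has zero diagonal and off-diagonal entries

$$\frac{\psi_{ij}'(y^j)}{\sqrt{\phi_i'(x^i)\,\phi_j'(y^j)}}.$$

These are at most $W_{ij}$ in absolute value. Hence $\lambda\le\|W\|$, and Theorems 1 and 2 apply. Q.E.D.

The same argument with six points would require $\mu_j$ in place of $\phi_j'(t)$. The three-point condition allows a link's effect on its neighbors to grow as that link becomes congested.

**Example:**

Two O-D pairs each have demand 2. Each pair chooses between its own main road and its own uncongested bypass of cost $3/2$. The two main roads interact. Let $x^1,x^2$ be their flows, so that $K=[0,2]^2$ once the bypass flows are eliminated. For $\kappa>0$ put

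$$\sigma(t)=1+\kappa\max(t-1,0),\qquad\phi(t)=\int_0^t\sigma^2,\qquad\psi(t)=\int_0^t\sigma.$$

The cost differences between the main roads and the bypasses are

$$f_1(x)=\phi(x^1)+\psi(x^2)-\tfrac32,\qquad f_2(x)=\phi(x^2)+\psi(x^1)-\tfrac32.$$

The nonzero entries of the matrix in (4) are $1/\sigma(x^1)$ and $1/\sigma(x^2)$. Thus $\lambda=1$ for every $\kappa$, and the averages converge to an equilibrium from every starting point.

Averaging is needed here. On $[\frac12,1]^2$ we have $T(y)=(\frac32-y^2,\frac32-y^1)$. The points of this square with $y^1+y^2=\frac32$ are equilibria, and all its other points have period two.

The earlier norm conditions do not apply. We have $\lambda_6=1+\kappa$, and the hypothesis of [12, Theorem 5] fails by the same factor, which can be arbitrarily large. Moreover, for $t>1$ with $\psi(t)<\frac32$,

$$T(t,t)-T(1,1)=-(\psi(t)-1)\,(1,1),\qquad\psi(t)-1>t-1.$$

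So $T$ is not nonexpansive in any norm on $R^2$, and neither Baillon's theorem nor its Banach space versions cover this network.

## 6 Conclusions and open questions

We have determined how many points the norm condition needs for smooth schemes with a symmetric, uniformly positive definite $g_x$. Under A1–A3, the single three-point quantity (4) gives geometric convergence when it is below one. When it equals one, it gives an ergodic theorem of Baillon's type and, in $R^n$, a linear description of the limiting oscillations. All two-point conditions together, even in strict form, give neither convergence of the iterates nor convergence of the averages to a solution.

These results bear on the closing question of [12]. The averages of a general scheme do converge under a condition that makes the scheme f-monotone along trajectories. That condition involves $g$, and not only $f$. Theorem 4 shows that strong monotonicity of $f$ together with the strict one-point condition is not enough.

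Two questions remain open.

1. Is (4) the only arrangement of three points that suffices on its own?
2. Does Theorem 2 hold in an infinite dimensional space when $g_x$ is not symmetric and its symmetric part is used in (4)? Our proofs of Lemmas 1 and 5 use the symmetry.

## References

[1] J.B. Baillon (1975), "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert", *C.R. Acad. Sci. Paris, Série A*, 280, 1511–1514.

[2] H.H. Bauschke and T.T. Tung (2026), "Cesàro means of firmly nonexpansive iterates need not converge strongly", arXiv:2605.25491.

[3] R.E. Bruck (1977), "On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space", *Journal of Mathematical Analysis and Applications*, 61, 159–164.

[4] R.E. Bruck (1979), "A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces", *Israel Journal of Mathematics*, 32, 107–116.

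[5] M.N. Bùi and P.L. Combettes (2021), "Bregman forward-backward operator splitting", *Set-Valued and Variational Analysis*, 29, 583–603.

[6] P.L. Combettes and B.C. Vũ (2014), "Variable metric forward-backward splitting with applications to monotone inclusions in duality", *Optimization*, 63, 1289–1318.

[7] S. Dafermos (1983), "An iterative scheme for variational inequalities", *Mathematical Programming*, 26, 40–47.

[8] Y. Katznelson and L. Tzafriri (1986), "On power bounded operators", *Journal of Functional Analysis*, 68, 313–328.

[9] D. Kinderlehrer and G. Stampacchia (1980), *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York.

[10] W. Lohmiller and J.-J.E. Slotine (1998), "On contraction analysis for non-linear systems", *Automatica*, 34, 683–696.

[11] G.G. Lorentz (1948), "A contribution to the theory of divergent sequences", *Acta Mathematica*, 80, 167–190.

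[12] T.L. Magnanti and G. Perakis (1993), "On the convergence of classical variational inequality algorithms", Working paper OR 280-93, Operations Research Center, M.I.T.

[13] T.L. Magnanti and G. Perakis (1997), "Averaging schemes for variational inequalities and systems of equations", *Mathematics of Operations Research*, 22, 568–587.

[14] A. Nemirovski (2004), "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM Journal on Optimization*, 15, 229–251.

[15] J.S. Pang and D. Chan (1982), "Iterative methods for variational and complementarity problems", *Mathematical Programming*, 24, 284–313.

[16] S. Reich (1979), "Weak convergence theorems for nonexpansive mappings in Banach spaces", *Journal of Mathematical Analysis and Applications*, 67, 274–276.

[17] W. Takahashi (1981), "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space", *Proceedings of the American Mathematical Society*, 81, 253–256.

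[18] D.L. Zhu and P. Marcotte (1996), "Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities", *SIAM Journal on Optimization*, 6, 714–726.
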